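\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}}{\hfill\qed\par\medskip}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ep}{\varepsilon}
\newcommand{\dl}{\delta}
\newcommand{\spt}{\operatorname{spt}}

\title{\bf Beyond KL: Classification of the Zero-Noise Limits of $f$-Divergence Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schr\"odinger bridge is the Kullback--Leibler (KL) projection of the Gibbs kernel onto the set of couplings, and it approaches optimal transport as the noise $\ep$ vanishes. We determine what happens when KL is replaced by an $f$-divergence with an arbitrary strictly convex $C^1$ generator. For the quadratic cost on $\R^d$, $d\ge2$, the projections converge for almost every pair of point clouds of equal size if and only if $s\mapsto f'(e^s)$ has an index $\alpha\in[-\infty,+\infty]$ of extended regular or rapid variation. The limit is then cyclically monotone for the cost $|x-y|^{2\alpha}/\alpha$. The values $\alpha=0,-\infty,+\infty$ give the logarithmic cost, stable matching and $W_\infty$ transport. For compactly supported absolutely continuous marginals, convergence holds whenever the index exists and differs from $1/2$. It fails for some such marginals when there is no index, and it can fail at index $1/2$. The limit is the Brenier coupling for all such marginals exactly when $f(r)=r\log r\,L(\log r)$ at infinity with $L$ slowly varying. For these marginals we also describe the Tsallis projections uniformly in the order $q>0$: they pass from stable matching through the Brenier coupling to $W_\infty$ transport in the window $|q-1|\asymp\ep$.
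\end{abstract}

\section{Introduction}\label{intro}

The use of Schr\"odinger bridges in computational transport rests on a limit theorem of Mikami \cite{Mik} and L\'eonard \cite{Leo}. Among all processes with prescribed initial and terminal laws, the one closest to Brownian motion approaches optimal transport as the noise tends to zero; see also \cite{BGN,CDPS}. Closeness is measured here by the Kullback--Leibler (KL) divergence. This paper asks how much of the theorem depends on that choice.

We first fix the setting. Let $(X_1,\mu_1)$ and $(X_2,\mu_2)$ be Polish probability spaces, and let $c\in C_b(X_1\times X_2)$ be nonnegative. Write $\Pi(\mu_1,\mu_2)$ for the set of couplings and $m=\mu_1\otimes\mu_2$. Every coupling satisfies
\begin{equation}\label{KLidentity}
\int c\,d\pi+\ep\,\mathrm{KL}(\pi,m)=\ep\,\mathrm{KL}(\pi,e^{-c/\ep}m).
\end{equation}
The static Schr\"odinger bridge minimizes the right-hand side, and the left-hand side explains why its zero-noise limit minimizes $\int c\,d\pi$.

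Suguro and Yachimura \cite{SY} stress that \eqref{KLidentity} is particular to KL. For the Tsallis divergence of order $q\in(1,2]$, they compute the discrepancy between regularization and projection of a $q$-exponential kernel. They then show that both values are within $O(q-1)$ of the KL value at fixed $\ep$. Regularization still leads to optimal transport as $\ep\downarrow0$ for a large class of divergences \cite{EN,SY0}. We study the projection side of \eqref{KLidentity}. In contrast with \cite{SY}, we keep the Gibbs kernel, which is the one that Brownian motion supplies, and change only the divergence.

A \emph{generator} is a strictly convex function $f\in C^1((0,\infty))$. We define $f(0)$ and $f'(\infty)$ as limits, possibly $+\infty$. If $K$ is a finite positive measure and $\pi=\sigma K+\pi^\perp$ is the Lebesgue decomposition, set
\[
D_f(\pi,K)=\int f(\sigma)\,dK+f'(\infty)\,\pi^\perp(X_1\times X_2),\qquad \infty\cdot0=0 .
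\]
We allow any reference measures of the form
\begin{equation}\label{reference}
K_\ep=e^{-c_\ep/\ep}m,\qquad K_\ep(X_1\times X_2)\le1,\qquad \lim_{\ep\downarrow0}\|c_\ep-c\|_\infty=0,
\end{equation}
with $c_\ep$ bounded and Borel. The \emph{Gibbs kernel} is the case $c_\ep=c$, and Remark~\ref{rem:path} treats the problem on path space. An \emph{$f$-projection} of $K_\ep$ is any
\begin{equation}\label{projection}
\pi_\ep\in\operatorname*{argmin}_{\pi\in\Pi(\mu_1,\mu_2)}D_f(\pi,K_\ep).
\end{equation}
Minimizers exist, and all results hold for every choice of them. Convergence of couplings is in the narrow topology.

Two definitions are needed. For $s>0$ put $h_\alpha(s)=(s^\alpha-1)/\alpha$ if $\alpha\in\R\setminus\{0\}$, and $h_0(s)=\log s$.

\begin{dfn}[Index]\label{def:index}
The \emph{profile} of a generator $f$ is the continuous, strictly increasing function $g(s)=f'(e^s)$ on $\R$. We say that $f$ has \emph{index}
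\begin{itemize}
\item $\alpha\in\R$ if, for some function $w>0$, $(g(st)-g(t))/w(t)\to h_\alpha(s)$ for all $s>0$;
\item $+\infty$ if $g(\infty)=+\infty$ and $g(st)/g(t)\to+\infty$ for all $s>1$;
\item $-\infty$ if $g(\infty)<+\infty$ and $(g(\infty)-g(st))/(g(\infty)-g(t))\to0$ for all $s>1$.
\end{itemize}
All limits are taken as $t\to\infty$.
\end{dfn}

These are the classes of extended regular variation and rapid variation from extreme value theory \cite{BGT,dHF}. Every index occurs, because every continuous strictly increasing function is a profile. The KL divergence has index $1$, and a generator with $f(r)\sim r(\log r)^\alpha$, $\alpha>0$, has index $\alpha$. The Tsallis generator
\[
\phi_q(r)=\frac{r^q-r}{q-1}\quad(q>0,\ q\ne1),\qquad \phi_1(r)=r\log r,
\]
has index $+\infty$ for $q>1$ and $-\infty$ for $q<1$. The reverse KL and Jensen--Shannon divergences also have index $-\infty$.

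For $a\in(0,\infty)^n$ let $M_\alpha(a)=h_\alpha^{-1}(\frac1n\sum_ih_\alpha(a_i))$ be the power mean, with $M_{-\infty}=\min$ and $M_{+\infty}=\max$. We extend it continuously to $[0,\infty)^n$.

\begin{dfn}[Monotone couplings]
Let $\alpha\in[-\infty,+\infty]$. A coupling $\pi$ is \emph{$(\alpha,c)$-monotone} if
\[
M_\alpha\bigl((c(x_i,y_i))_{i=1}^n\bigr)\le M_\alpha\bigl((c(x_i,y_{i+1}))_{i=1}^n\bigr)
\]
for all $n\ge2$ and $(x_1,y_1),\dots,(x_n,y_n)\in\spt\pi$, where $y_{n+1}=y_1$.
\end{dfn}

For finite $\alpha$ this is cyclical monotonicity for the cost $h_\alpha(c)$. In particular, for $0<\alpha<\infty$ it means that $\pi$ minimizes $\int c^\alpha d\pi$ \cite[Theorem 5.10]{Vil}. For $\alpha=+\infty$ it is the infinite cyclical monotonicity of Champion, De Pascale and Juutinen \cite{CDJ}, which singles out the restrictable solutions of $L^\infty$ transport. For $\alpha=-\infty$ it is equivalent to
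\begin{equation}\label{stable}
c(x_1,y_2)\ge\min\{c(x_1,y_1),c(x_2,y_2)\}\quad\text{for all }(x_1,y_1),(x_2,y_2)\in\spt\pi,
\end{equation}
that is, to stability in the sense of Gale and Shapley \cite{ERS,GS}.

The first theorem shows that the divergence changes the limiting cost.

\begin{thm}\label{thm:cluster}
Let $X_1,X_2$ be Polish, let $c\in C_b(X_1\times X_2)$ be nonnegative, and assume \eqref{reference}. If $f$ has index $\alpha\in[-\infty,+\infty]$, then every cluster point of $\pi_\ep$ as $\ep\downarrow0$ is $(\alpha,c)$-monotone.
\end{thm}

By the \emph{Euclidean setting} we mean that $\mu_1,\mu_2$ are compactly supported in $\R^d$ with $d\ge2$, that $X_1=X_2$ is a large closed ball, that $c(x,y)=|x-y|^2/2$, and that \eqref{reference} holds. Our main result is that the above list of limits is complete: convergence alone forces the existence of an index.

\begin{thm}[Classification]\label{thm:main}
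Consider the Euclidean setting, and let $f$ be a generator.
\begin{enumerate}[\rm(i)]
\item Suppose that $f$ has index $\alpha\in[-\infty,+\infty]$. Then there is exactly one $(\alpha,c)$-monotone coupling, and $\pi_\ep$ converges to it, in each of the following cases:
\begin{enumerate}[\rm(a)]
\item $\mu_1=\frac1n\sum_{i=1}^n\dl_{x_i}$ and $\mu_2=\frac1n\sum_{i=1}^n\dl_{y_i}$, with $(x_i,y_i)_{i=1}^n$ outside a Lebesgue null set depending only on $\alpha,n,d$;
\item $\mu_1,\mu_2$ are absolutely continuous and $\alpha\ne1/2$.
\end{enumerate}
\item Suppose that $f$ has no index. Then there are disjoint balls $A_1,A_2$ and disjoint balls $B_1,B_2$ such that $\pi_\ep$ has two mutually singular cluster points whenever $\mu_1(A_i)=\mu_2(B_i)=1/2$ for $i=1,2$.
\item There are a generator of index $1/2$ and absolutely continuous marginals for which the projections of the Gibbs kernel do not converge.
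\end{enumerate}
In particular, the $f$-projections converge for every $n$ and almost every pair of $n$-point clouds if and only if $f$ has an index.
\end{thm}

The exceptional index $1/2$ corresponds to Monge's cost $|x-y|$. As a consequence of the classification, we find all divergences for which the Mikami--L\'eonard theorem holds.

\begin{cor}\label{cor:brenier}
In the Euclidean setting, the $f$-projections of the Gibbs kernel converge to the Brenier coupling for all absolutely continuous marginals if and only if
\[
f(r)=r\log r\;L(\log r)\quad\text{for large }r,
\]
where $L>0$ is slowly varying, that is, $L(st)/L(t)\to1$ as $t\to\infty$ for every $s>0$.
\end{cor}

Thus the zero-noise limit of the Tsallis projections jumps at $q=1$, and the limits $q\to1$ and $\ep\downarrow0$ do not commute. The next theorem resolves the jump. It applies equally to R\'enyi divergences, which have the same minimizers.

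\begin{thm}\label{thm:tsallis}
For $q>0$ let $\pi_{q,\ep}$ be a $\phi_q$-projection of $K_\ep$.
\begin{enumerate}[\rm(i)]
\item In the setting of Theorem~\ref{thm:cluster}, let $\ep_j\to0$ and $(q_j-1)/\ep_j\to\lambda\in[-\infty,+\infty]$. Then every cluster point of $\pi_{q_j,\ep_j}$ is $(\lambda,e^c)$-monotone.
\item In the Euclidean setting with absolutely continuous marginals, there is exactly one $(\lambda,e^c)$-monotone coupling $\bar\pi_\lambda$ for each $\lambda\in[-\infty,+\infty]$. It is continuous in $\lambda$, and
\[
\lim_{\ep\downarrow0}\ \sup_{q>0}\ W_2\bigl(\pi_{q,\ep},\bar\pi_{(q-1)/\ep}\bigr)=0,
\]
where $W_2$ is the Wasserstein distance on $\R^{2d}$.
\item In the Euclidean setting with the Gibbs kernel, let $\ep_j\to0$ and $q_j>0$. Then $\pi_{q_j,\ep_j}$ converges to the Brenier coupling for all absolutely continuous marginals if and only if $q_j-1=o(\ep_j)$.
\end{enumerate}
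\end{thm}

Here $\bar\pi_{-\infty}$ is the stable matching, $\bar\pi_0$ is the Brenier coupling, and $\bar\pi_{+\infty}$ is $W_\infty$-optimal. For other $\lambda$, the coupling $\bar\pi_\lambda$ is optimal for the cost $e^{\lambda c}/\lambda$.

We turn to earlier work. Information projections onto couplings go back to Csisz\'ar \cite{Csi}. Hern\'andez and Tangpi \cite{HT} study Schr\"odinger bridges on path space for general divergences, including those of Tsallis. We know of no earlier classification of the zero-noise limits. The limiting problems themselves are known. Holroyd, Janson and W\"astlund \cite{HJW} study the scale-invariant family of power-cost matchings with exponents in $[-\infty,+\infty]$. Echenique, Root and Sandomirskiy \cite{ERS} show that exponential costs interpolate between stable and egalitarian matchings. Brizzi, Carlier and De Pascale \cite{BCD} reach $L^\infty$ transport by KL regularization of $c^p$ with $p\to\infty$. In these works the transformed cost is prescribed, whereas here it is produced by the divergence. The non-convergence in Theorem~\ref{thm:main}(ii) also differs from that found for KL by Gwozdz \cite{Gwo}, where all cluster points solve one transport problem.

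The proofs have two main ingredients. The first is an exchange inequality whose constant does not depend on $f$. It is inspired by the use of cyclical invariance for KL by Bernton, Ghosal and Nutz \cite{BGN}, but it needs no formula for the density and allows singular parts. The second is a Karamata-type theorem. Convergence of the projections reveals only which of two increments of $g$ is eventually larger, and we show that this ordinal information implies regular or rapid variation.

Section~\ref{pre} contains preliminaries. Section~\ref{sec:cluster} proves the exchange inequality and Theorem~\ref{thm:cluster}, and Section~\ref{sec:necessity} proves that an index is necessary. Section~\ref{sec:unique} supplies the auxiliary uniqueness statements. Section~\ref{sec:convergence} completes the proofs.

\section{Preliminaries}\label{pre}

\subsection{Existence of projections and the problem on path space}

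Adding an affine function to $f$ changes $D_f(\cdot,K)$ by a constant on probability measures. We may thus assume $f\ge0$, and then $D_f(\cdot,K)$ is narrowly lower semicontinuous \cite[Section 2]{LMS}. Moreover $D_f(m,K_\ep)<\infty$, and $\Pi(\mu_1,\mu_2)$ is compact. Hence \eqref{projection} has a solution with finite value.

\begin{rem}\label{rem:path}
In the Euclidean setting, let $f(0)<\infty$ and $\mu_2=v\,dy$, with $v$ bounded above and away from zero on $S=\{v>0\}$. Let $R^\ep$ be the law on $C([0,1];\R^d)$ of Brownian motion with variance $\ep$ and initial law $\mu_1$. Denote endpoint laws by the subscript $01$. The data processing inequality gives $D_f(P,R^\ep)\ge D_f(P_{01},R^\ep_{01})$, with equality if $P$ is a mixture of Brownian bridges of variance $\ep$. On $\R^d\times S$ we have
\[
R^\ep_{01}=e^{-c_\ep/\ep}m,\qquad c_\ep(x,y)=c(x,y)+\ep\log\bigl((2\pi\ep)^{d/2}v(y)\bigr).
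\]
This is of the form \eqref{reference}. No coupling charges the complement of $\R^d\times S$, which therefore contributes a constant. So the endpoint laws of the $f$-divergence Schr\"odinger bridges are exactly the solutions of \eqref{projection}.
\end{rem}

\subsection{Regular variation}

An eventually positive measurable function $F$ is regularly varying of order $\alpha$ if $F(st)/F(t)\to s^\alpha$ for all $s>0$. This convergence is locally uniform in $s$ \cite{BGT}, so $F(t+b)/F(t)\to1$ for every $b\in\R$.

\begin{lem}\label{lem:RV}
For $0<\alpha<\infty$ the following are equivalent: {\rm(a)} $f$ has index $\alpha$; {\rm(b)} $g$ is regularly varying of order $\alpha$; {\rm(c)} $F(s)=e^{-s}f(e^s)$ is regularly varying of order $\alpha$. In this case $g(\infty)=+\infty$.
\end{lem}

\begin{pf}{Lemma~\ref{lem:RV}}
The implication (a)$\Rightarrow$(b) is \cite[Theorem B.2.2]{dHF}. For the converse take $w=\alpha g$ for large $t$. Under (b) we have $g(\infty)=+\infty$, and dominated convergence in
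\[
F(s)=e^{-s}f(1)+\int_0^sg(s-u)e^{-u}\,du
\]
gives $F\sim g$. Under (c), convexity of $f$ gives
\[
\frac{eF(s)-F(s-1)}{e-1}\le g(s)\le\frac{eF(s+1)-F(s)}{e-1},
\]
and again $g\sim F$.
\end{pf}

\subsection{Test marginals}\label{sec:test}

Let $d\ge2$, and let four numbers $c_{ij}\in[1,e]$, $i,j\in\{1,2\}$, be given. There are points $\bar x_1\ne\bar x_2$ and $\bar y_1\ne\bar y_2$ in a plane with $c(\bar x_i,\bar y_j)=c_{ij}$. Indeed, take $|\bar x_1-\bar x_2|=2$. Two circles about these points with radii in $[\sqrt2,\sqrt{2e}]$ meet on both sides of the line through their centers, and we choose $\bar y_1,\bar y_2$ on opposite sides.

Let $A_i,B_j$ be the closed balls of a small radius $r$ about $\bar x_i,\bar y_j$, and put $Q_{ij}=A_i\times B_j$. We call $\mu_1,\mu_2$ \emph{test marginals} for $(c_{ij})$ if $\mu_1(A_i)=\mu_2(B_i)=1/2$ for $i=1,2$. Their couplings satisfy
\begin{equation}\label{blocks}
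\pi(Q_{11})=\pi(Q_{22})=\tfrac12-\pi(Q_{12})=\tfrac12-\pi(Q_{21}).
\end{equation}

\section{Cluster points of the projections}\label{sec:cluster}

\subsection{An exchange inequality}

\begin{lem}\label{lem:exchange}
Let $V$ be bounded and Borel, let $K=e^{-V}m$ have mass at most $1$, and let $\pi$ minimize $D_f(\cdot,K)$ on $\Pi(\mu_1,\mu_2)$. Let $n\ge2$, and let $A_i\times B_i$, $1\le i\le n$, be Borel rectangles with $\pi(A_i\times B_i)\ge\theta>0$. Then, with $B_{n+1}=B_1$ and $C=\log(16n/\theta^2)$,
\begin{equation}\label{exchange}
\sum_{i=1}^n g\Bigl(\inf_{A_i\times B_i}V_+-C\Bigr)\le\sum_{i=1}^n g\Bigl(\sup_{A_i\times B_{i+1}}V+C\Bigr).
\end{equation}
\end{lem}

\begin{pf}{Lemma~\ref{lem:exchange}}
Denote the $i$th terms on the left and right of \eqref{exchange} by $g_i^-$ and $g_i^+$. Put $k=e^{-V}$ and write $\pi=\rho m+\pi^\perp$, choosing $\rho=+\infty$ on an $m$-null set that carries $\pi^\perp$. We will remove mass only where $\rho$ is not small, and add mass only where it is not large.

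The set $\{\rho<\theta(1+k)/4\}$ has $\pi$-measure at most $\theta/2$. Hence
\[
W_i=(A_i\times B_i)\cap\{\rho\ge\theta(1+k)/4\}
\]
satisfies $\pi(W_i)\ge\theta/2$. Let $(\xi_i,\eta_i)$ be independent with laws $\pi(\cdot\,|\,W_i)$, and put $\eta_{n+1}=\eta_1$. By independence, the law of $(\xi_i,\eta_{i+1})$ is at most $4\theta^{-2}m$. Set $M=8n/\theta^2$. Since $m(\rho>M)\le1/M$, the event
\[
E=\{\rho(\xi_i,\eta_{i+1})\le M\text{ for all }i\}
\]
has probability at least $1/2$. Define
\[
\gamma_i^-=\mathbb P\bigl((\xi_i,\eta_i)\in\cdot\,,E\bigr),\qquad
\gamma_i^+=\mathbb P\bigl((\xi_i,\eta_{i+1})\in\cdot\,,E\bigr),\qquad
\gamma^\pm=\sum_i\gamma_i^\pm .
\]
The measures $\gamma^+$ and $\gamma^-$ have the same marginals. With $s=\theta/(4n)$ we have $s\gamma^-\le\pi/2$ and $s\gamma^+\le Mm$. Thus $\tilde\pi=\pi+s(\gamma^+-\gamma^-)$ is a coupling.

Let $\tilde\rho$ and $r_i^\pm$ be the $m$-densities of the absolutely continuous parts of $\tilde\pi$ and $\gamma_i^\pm$. Almost everywhere on $\{r_i^+>0\}$ we are in $A_i\times B_{i+1}$ and $0<\tilde\rho\le2M=e^C$, so $f'(\tilde\rho/k)\le g_i^+$. Almost everywhere on $\{r_i^->0\}$ we are in $W_i$ and
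\[
\frac{\tilde\rho}{k}\ge\frac{\rho}{2k}\ge\frac\theta8(1+e^V)\ge e^{V_+-C},
\]
so $f'(\tilde\rho/k)\ge g_i^-$. Elsewhere $\tilde\rho=\rho$. The convexity inequality $f(b)-f(a)\le f'(b)(b-a)$ now gives
\[
kf(\tilde\rho/k)-kf(\rho/k)\le s\sum_i(g_i^+r_i^+-g_i^-r_i^-)\qquad m\text{-a.e.}
\]
The singular part of $\tilde\pi$ is $\pi^\perp-s\sum_i(\gamma_i^-)^\perp$, and its coefficient in $D_f$ is $f'(\infty)\ge g_i^-$. If $f'(\infty)=+\infty$, then all singular parts vanish. Each $\gamma_i^\pm$ has mass $\mathbb P(E)$, so
\[
0\le D_f(\tilde\pi,K)-D_f(\pi,K)\le s\,\mathbb P(E)\sum_i(g_i^+-g_i^-).
\]
This proves \eqref{exchange}.
\end{pf}

\subsection{Passage to the limit}

Since $C$ does not depend on $f$, the generator may vary with $\ep$.

\begin{prop}\label{prop:limit}
Let $f_j$ be generators with profiles $g_j$, and let $t_j=1/\ep_j\to\infty$. Suppose that $f_j$-projections $\pi_j$ of $K_{\ep_j}$ converge to $\pi$. Let $(x_i,y_i)\in\spt\pi$ for $1\le i\le n$, where $n\ge2$, and put $a_i=c(x_i,y_i)$ and $b_i=c(x_i,y_{i+1})$. For each $\dl>0$ there is $C>0$ such that, for all large $j$,
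\begin{equation}\label{limitexchange}
\sum_{i=1}^n g_j\bigl(\max\{t_j(a_i-\dl),-C\}\bigr)\le\sum_{i=1}^n g_j\bigl(t_j(b_i+\dl)\bigr).
\end{equation}
\end{prop}

\begin{pf}{Proposition~\ref{prop:limit}}
Choose open sets $A_i\ni x_i$ and $B_i\ni y_i$ with $c>a_i-\dl/3$ on $A_i\times B_i$ and $c<b_i+\dl/3$ on $A_i\times B_{i+1}$. By the portmanteau theorem, there is $\theta>0$ with $\pi_j(A_i\times B_i)\ge\theta$ for all $i$ and all large $j$. Apply Lemma~\ref{lem:exchange} with $V=t_jc_{\ep_j}$. Eventually $\|c_{\ep_j}-c\|_\infty<\dl/3$ and $C<t_j\dl/3$, and \eqref{limitexchange} follows.
\end{pf}

\begin{pf}{Theorem~\ref{thm:cluster}}
We use \eqref{limitexchange} with $g_j=g$ and show that $M_\alpha(a)\le M_\alpha(b)$.

Let $0<\alpha<\infty$. Dividing by $g(t_j)\to\infty$ and using Lemma~\ref{lem:RV}, we obtain $\sum_i(a_i-\dl)_+^\alpha\le\sum_i(b_i+\dl)^\alpha$. Then let $\dl\downarrow0$.

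Let $-\infty<\alpha\le0$. If some $a_i$ vanishes, then $M_\alpha(a)=0$. Otherwise take $\dl<\min a$, subtract $ng(t_j)$ from both sides and divide by $w(t_j)$. In the limit, $\sum_ih_\alpha(a_i-\dl)\le\sum_ih_\alpha(b_i+\dl)$. Again let $\dl\downarrow0$.

Let $\alpha=+\infty$. By \eqref{limitexchange},
\[
g\bigl(t_j(\max a-\dl)\bigr)+(n-1)g(-C)\le n\,g\bigl(t_j(\max b+\dl)\bigr).
\]
This contradicts Definition~\ref{def:index} if $\max a>\max b+2\dl$.

Finally let $\alpha=-\infty$, and put $\bar g=g(\infty)-g>0$. By \eqref{limitexchange},
\[
\bar g\bigl(t_j(\min b+\dl)\bigr)\le n\,\bar g\bigl(t_j(\min a-\dl)\bigr).
\]
This contradicts Definition~\ref{def:index} if $\min a>\min b+2\dl$.
\end{pf}

\section{Necessity of the index}\label{sec:necessity}

\subsection{Regular variation from ordinal information}

Put $H(\tau)=g(e^\tau)$, and let $G$ be the Stieltjes measure of $H$. It has no atoms and has full support. In this section, intervals are compact and of positive length. For $I=[u,v]$ we write $I^{\dl}=[u-\dl,v+\dl]$ and $I^{-\dl}=[u+\dl,v-\dl]$. We write
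\[
I\preceq J\quad\text{if}\quad G(I+\tau)\le G(J+\tau)\ \text{ for all sufficiently large }\tau .
\]

\begin{prop}\label{prop:ordinal}
Suppose that, for all intervals $I,J\subset[0,1]$ and all $0<\dl<\frac12\min\{|I|,|J|\}$,
\begin{equation}\label{comparable}
I^{-\dl}\preceq J^{\dl}\quad\text{or}\quad J^{-\dl}\preceq I^{\dl}.
\end{equation}
Then $f$ has an index.
\end{prop}

\begin{pf}{Proposition~\ref{prop:ordinal}}
For $u\in\R$ define
\[
\Lambda(u)=\sup_{A,\ \beta>0}\ \limsup_{\tau\to\infty}\frac{G(A+\tau)}{G(A^\beta+u+\tau)}\in[0,\infty],
\]
where $A$ ranges over all intervals. Inserting the factor $G(A^{\beta/2}+u+\tau)$ shows that
\begin{equation}\label{submult}
\Lambda(u+u')\le\Lambda(u)\Lambda(u')\quad\text{if }\Lambda(u),\Lambda(u')<\infty .
\end{equation}
The function $\Lambda$ is lower semicontinuous, because $A^{\beta/2}+u'\subset A^\beta+u$ when $|u'-u|\le\beta/2$. Clearly $\Lambda(0)\le1$, so \eqref{submult} gives $\Lambda(0)\in\{0,1\}$.

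\smallskip
\emph{Step 1. For $0<u<1$ and $\kappa>0$,}
\begin{equation}\label{alternative}
\Lambda(u)\le\kappa\quad\text{or}\quad\Lambda(-u)\le1/\kappa .
\end{equation}
Suppose that $I'\preceq J'$, where $I'\subset[-\zeta,\zeta]$ and $J'\subset u+[-\zeta,\zeta]$. For every interval $A$ and all large $\tau$, Fubini's theorem gives
\begin{equation}\label{average}
|I'|\,G(A+\tau)\le\int_{A^\zeta}G(I'+s+\tau)\,ds\le\int_{A^\zeta}G(J'+s+\tau)\,ds\le|J'|\,G(A^{2\zeta}+u+\tau).
\end{equation}
For small $\eta>0$, apply \eqref{comparable} to $I=[0,\eta]$, $J=[u,u+\kappa\eta]$ and $\dl=\eta^2$. One of its two alternatives holds along a sequence $\eta\downarrow0$. If it is the first, use \eqref{average} with $I'=I^{-\dl}$, $J'=J^\dl$ and $\zeta=(2+\kappa)\eta$. Since $\zeta\to0$ and $|J'|/|I'|\to\kappa$, we get $\Lambda(u)\le\kappa$. If it is the second, the same argument with $I'=J^{-\dl}-u$, $J'=I^\dl-u$ and shift $-u$ gives $\Lambda(-u)\le1/\kappa$.

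\smallskip
\emph{Step 2. If $\Lambda(0)=0$, then the index is $\pm\infty$.}
Fix $\beta,\kappa>0$. There is $\tau_0$ such that
\[
G([\tau,\tau+\beta])\le\kappa\,G([\tau-\beta,\tau+2\beta])\qquad(\tau\ge\tau_0).
\]
If $H(\infty)<\infty$, we sum this inequality over $\tau,\tau+\beta,\tau+2\beta,\dots$ and obtain
\[
H(\infty)-H(\tau)\le3\kappa\bigl(H(\infty)-H(\tau-\beta)\bigr).
\]
Since $\beta$ and $\kappa$ are arbitrary, $f$ has index $-\infty$. If $H(\infty)=\infty$, we sum over those of $\tau-\beta,\tau-2\beta,\dots$ that are at least $\tau_0$ and obtain
\[
H(\tau)-H(\tau_0+\beta)\le3\kappa\bigl(H(\tau+\beta)-H(\tau_0-\beta)\bigr).
\]
Hence $H(\tau)/H(\tau+\beta)\to0$, and $f$ has index $+\infty$.

\smallskip
\emph{Step 3. If $\Lambda(0)=1$, then $\Lambda(u)=e^{-\alpha u}$ for some $\alpha\in\R$.}
By lower semicontinuity, $\Lambda>0$ near $0$. For small $u>0$, letting $\kappa\uparrow\Lambda(u)$ in \eqref{alternative} gives $0<\Lambda(-u)\le1/\Lambda(u)$. So $\Lambda$ is finite near $0$, and hence everywhere by \eqref{submult}. For any $u\in\R$ and large $N$,
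\[
1=\Lambda(0)\le\Lambda(u)\Lambda(-u)\le\bigl(\Lambda(u/N)\Lambda(-u/N)\bigr)^N\le1 .
\]
Thus $\log\Lambda$ is real-valued, odd and subadditive, and therefore additive. Being lower semicontinuous, it is linear.

\smallskip
\emph{Step 4. In the case of Step 3, the index is $\alpha$.}
Set $G_\tau=G(\cdot+\tau)/G([0,1]+\tau)$. If $|A|=1/2$, then $A^{1/4}+u=[0,1]$ for some $u$, so $\limsup_\tau G_\tau(A)\le\Lambda(u)<\infty$. Every sequence $\tau\to\infty$ therefore has a subsequence along which $G_\tau$ converges vaguely to a Radon measure $G_*$, and $G_*([0,1])\ge1$. Along this subsequence, for every $A$, $\beta$ and $u$,
\[
G_*(A)\le\liminf G_\tau(A^\beta)\le e^{-\alpha u}\limsup G_\tau(A^{2\beta}+u)\le e^{-\alpha u}G_*(A^{2\beta}+u).
\]
Let $\beta\downarrow0$, and apply the result also to $(A+u,-u)$. This gives $G_*(A+u)=e^{\alpha u}G_*(A)$. Hence $e^{-\alpha s}G_*(ds)$ is translation invariant, so it is a multiple of Lebesgue measure. In particular $G_*$ has no atoms, $G_*([0,1])=1$, and $G_*(ds)=e^{\alpha s}ds/h_\alpha(e)$. The limit does not depend on the subsequence. Evaluating on the interval between $0$ and $\log s$, we conclude that
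\[
\lim_{t\to\infty}\frac{g(st)-g(t)}{g(et)-g(t)}=\frac{h_\alpha(s)}{h_\alpha(e)}\qquad(s>0).
\]
So $f$ has index $\alpha$.
\end{pf}

\subsection{Oscillation of the projections}

\begin{pf}{Theorem~\ref{thm:main}(ii)}
By Proposition~\ref{prop:ordinal}, \eqref{comparable} fails for some $I=[u_1,u_2]$, $J=[u_3,u_4]$ in $[0,1]$ and some $\dl$. So there are sequences $\tau_j,\tau_j'\to\infty$ with
\begin{equation}\label{oscillation}
G(I^{-\dl}+\tau_j)>G(J^\dl+\tau_j),\qquad G(J^{-\dl}+\tau_j')>G(I^\dl+\tau_j').
\end{equation}
Take test marginals for
\[
c_{11}=e^{u_2},\qquad c_{22}=e^{u_3},\qquad c_{12}=e^{u_1},\qquad c_{21}=e^{u_4},
\]
with $r$ so small that $|\log c-\log c_{il}|<\dl/2$ on each $Q_{il}$.

Let $\pi$ be a cluster point along $\ep_j=e^{-\tau_j}$. If $\pi(Q_{11})>0$, then $\spt\pi$ meets both $Q_{11}$ and $Q_{22}$ by \eqref{blocks}. Apply Proposition~\ref{prop:limit} to two such points with a sufficiently small tolerance. For infinitely many $j$ we get
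\[
H(\tau_j+u_2-\dl)+H(\tau_j+u_3-\dl)\le H(\tau_j+u_1+\dl)+H(\tau_j+u_4+\dl).
\]
This contradicts the first inequality in \eqref{oscillation}. Hence $\pi$ is concentrated on $Q_{12}\cup Q_{21}$. In the same way, the second inequality shows that every cluster point along $e^{-\tau_j'}$ is concentrated on $Q_{11}\cup Q_{22}$.
\end{pf}

\section{Uniqueness of the limiting couplings}\label{sec:unique}

This section serves only to pass from cluster points to convergence for absolutely continuous marginals.

\begin{prop}\label{prop:unique}
In the Euclidean setting, let $\mu_1,\mu_2$ be absolutely continuous. There is at most one $(\alpha,c)$-monotone coupling for each $\alpha\in[-\infty,+\infty]\setminus\{1/2\}$. If $\alpha<1/2$, it leaves $\mu_1\wedge\mu_2$ in place. There is at most one $(\lambda,e^c)$-monotone coupling for each $\lambda\in[-\infty,+\infty]$.
\end{prop}

For $1/2<\alpha<\infty$ the cost $c^\alpha$ is strictly convex in $x-y$, and this is the theorem of Gangbo and McCann \cite{GM}. The case $0<\alpha<1/2$ is also known \cite{GM,PPS}. For $\alpha=+\infty$, the papers \cite{BDK,CDJ} treat atomic targets. For $\alpha=-\infty$, one-dimensional and semi-discrete results appear in \cite{ERS,HHP}. These references do not cover everything we need, so we prove all cases other than $1/2<\alpha<\infty$. The use of density points is taken from \cite{CDJ}. Note that $(\pm\infty,e^c)$-monotonicity is the same as $(\pm\infty,c)$-monotonicity.

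Throughout, $\pi,\pi'$ are two monotone couplings, with supports $\Gamma,\Gamma'$. Let $\gamma$ be the law of a triple $(x,y,y')$ with $(x,y)\sim\pi$ and $(x,y')\sim\pi'$, obtained by gluing. If $y=y'$ holds $\gamma$-a.s., then $\pi=\pi'$.

\subsection{Finite parameters}

\emph{The case $\lambda\in\R$.} Both couplings are optimal for the smooth cost $h_\lambda(e^c)$, and they share a pair $(\varphi,\psi)$ of Lipschitz Kantorovich potentials \cite[Theorem 5.10]{Vil}. By Rademacher's theorem,
\[
\nabla\varphi(x)=-\nabla\psi(y)=(x-y)e^{\lambda|x-y|^2/2}\qquad(\pi+\pi')\text{-a.e.}
\]
Disintegrate $\pi$ and $\pi'$ with respect to this common value $p$. It is a function of $x$ alone and also of $y$ alone. So it has the same law under both couplings, and the conditional laws $\pi_p,\pi_p'$ have the same marginals for a.e.\ $p$.

The equation $ze^{\lambda|z|^2/2}=p$ has at most two solutions. Thus $\pi_p-\pi_p'$ is carried by two graphs $y=x-z_1$ and $y=x-z_2$ with $z_1\ne z_2$. Let $\sigma_1,\sigma_2$ be the $x$-marginals of its two pieces. Since the first marginal vanishes, $\sigma_2=-\sigma_1$. Since the second vanishes, $\sigma_1$ is invariant under translation by $z_1-z_2$. A finite signed measure with this property is zero. Hence $\pi=\pi'$.

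\smallskip
\emph{Reduction for $-\infty\le\alpha<1/2$.} Suppose that $(x,z),(z,y)\in\Gamma$ with $x\ne z\ne y$. Then
\[
M_\alpha\bigl(c(x,z),c(z,y)\bigr)\le M_\alpha\bigl(c(x,y),0\bigr).
\]
For $\alpha\le0$ the right side is zero and the left side is positive. For $0<\alpha<1/2$ the inequality contradicts the strict subadditivity of $s^{2\alpha}$. So the off-diagonal part $\Gamma_0$ of $\Gamma$ has disjoint projections. The marginals of $\pi|_{\Gamma_0}$ are thus mutually singular with difference $\mu_1-\mu_2$. They must be $(\mu_1-\mu_2)_\pm$, and the diagonal carries $\mu_1\wedge\mu_2$. The same holds for $\pi'$. If $\mu_1=\mu_2$ we are done. Otherwise, after removing the diagonal part and normalizing, we may assume that neither coupling charges the diagonal.

\smallskip
\emph{The case $-\infty<\alpha<1/2$.} Put $k=h_\alpha(c)$ and fix $(x_0,y_0)\in\Gamma_0$. On the second projection of $\Gamma_0$ define the Rockafellar potential
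\[
\psi(\eta)=\inf\Bigl\{\sum_{i=0}^n\bigl(k(x_i,y_{i+1})-k(x_i,y_i)\bigr):n\ge0,\ (x_i,y_i)\in\Gamma_0,\ y_{n+1}=\eta\Bigr\}.
\]
It is upper semicontinuous, and it is finite by cyclical monotonicity. If $(x,y)\in\Gamma_0$, then $y$ minimizes $k(x,\cdot)-\psi$. Define $\psi'$ likewise from $\pi'$, and let $Y$ be the intersection of the two domains. Then $\mu_2(Y)=1$ and
\[
\psi(y')-\psi(y)\le k(x,y')-k(x,y)\le\psi'(y')-\psi'(y)\qquad\gamma\text{-a.s.}
\]
So $(\psi'-\psi)(y')\ge(\psi'-\psi)(y)$. The two sides have the same law, so equality holds throughout. Consequently $y$ and $y'$ both minimize $k(x,\cdot)-\psi$ on $Y$. The functions
\[
\varphi_N(\xi)=\inf_{\eta\in Y}\bigl\{h_\alpha\bigl(\max\{c(\xi,\eta),1/N\}\bigr)-\psi(\eta)\bigr\},\qquad N=1,2,\dots,
\]
are finite and locally Lipschitz, so almost surely they are all differentiable at $x$. For large $N$ the infimum at $\xi=x$ is attained at $y$ and at $y'$, with the truncation inactive. Hence $\nabla_xk(x,y)=\nabla_xk(x,y')$. The map $z\mapsto|z|^{2\alpha-2}z$ is injective on $\R^d\setminus\{0\}$, so $y=y'$.

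\subsection{Infinite parameters}

Suppose, for a contradiction, that $\gamma(y\ne y')>0$. Conditioned on $\{y\ne y'\}$, the variables $y$ and $y'$ still have the same law. Hence there is a stationary Markov sequence $(y_n,x_n)_{n\in\Z}$ in which each triple $(x_n,y_n,y_{n+1})$ has this conditional law. By Poincar\'e's theorem, almost every realization is \emph{recurrent}: in the product topology it is a cluster point of its forward shifts and of its backward shifts.

Call a triple $(x,y,y')$ with $(x,y)\in\Gamma$ and $(x,y')\in\Gamma'$ \emph{regular} if $\Gamma$ meets $O\times U$ and $\Gamma'$ meets $O\times U'$, for all neighborhoods $U\ni y$, $U'\ni y'$ and every open ball $O$ with $x\in\overline O$. Then $\gamma$-almost every triple is regular. To see this, apply Lebesgue's density theorem to the first projections of $\Gamma\cap(\R^d\times U)$ and $\Gamma'\cap(\R^d\times U)$, with $U$ in a countable base.

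Call a triple a \emph{tie of length $t$} if $y\ne y'$ and $|x-y|=|x-y'|=t$.

\begin{lem}\label{lem:tie}
Let $S$ be a set of ties whose $x$-projection is not Lebesgue null. Then $S$ contains ties $(x,y,y')$ and $(\tilde x,\tilde y,\tilde y')$, of lengths $t$ and $\tilde t$, such that
\begin{equation}\label{tie}
|\tilde x-y|<t\quad\text{and}\quad|x-\tilde y'|<\tilde t .
\end{equation}
\end{lem}

\begin{pf}{Lemma~\ref{lem:tie}}
A tie satisfies $(y-y')\cdot(y-x)=-(y-y')\cdot(y'-x)=|y-y'|^2/2>0$. By a countable covering, we may assume that there are $\beta>0$ and a nonempty open set $\Omega$ of unit vectors such that $S$ has diameter less than $\beta$ and
\[
\omega\cdot(y-x)>\beta,\qquad\omega\cdot(y'-x)<-\beta\qquad\text{for all }\omega\in\Omega,\ (x,y,y')\in S.
\]
There are two triples in $S$ with $\tilde x-x=s\omega$, where $\omega\in\Omega$ and $0<s<\beta$. Otherwise the $x$-projection would lie in a Lipschitz graph. Now $|\tilde x-y|^2-t^2$ and $|x-\tilde y'|^2-\tilde t^{\,2}$ are both less than $-2s\beta+s^2<0$.
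\end{pf}

\emph{The case $\alpha=-\infty$.} The set of ties with $(x,y)\in\Gamma$ and $(x,y')\in\Gamma'$ has null $x$-projection. Indeed, \eqref{tie} violates \eqref{stable} for $\Gamma$ if $t\le\tilde t$, and for $\Gamma'$ if $\tilde t\le t$. Thus, almost surely, $\ell_n=|x_n-y_n|$ and $\ell_n'=|x_n-y_{n+1}|$ differ for every $n$. They are positive by the reduction above.

Suppose that $\ell_n'<\ell_n$. By regularity there is $(\xi,\eta)\in\Gamma$ near $(x_n,y_n)$ with $|\xi-y_{n+1}|<\ell_n'<|\xi-\eta|$. Applying \eqref{stable} to $(\xi,\eta)$ and $(x_{n+1},y_{n+1})$ gives $\ell_{n+1}<\ell_n'$. Stability of $\Gamma'$ gives $\ell_{n+1}\ge\min\{\ell_n',\ell_{n+1}'\}$. Since there are no ties, $\ell_{n+1}'<\ell_{n+1}$. By induction $\ell_n>\ell_{n+1}>\cdots$, which contradicts recurrence. The case $\ell_n<\ell_n'$ follows by reversing time and interchanging $\pi$ and $\pi'$.

\smallskip
\emph{The case $\alpha=+\infty$.} For $t>0$, call an open set $U\subset\R^d$ \emph{$t$-saturated} if it contains the open ball $B(\xi,t)$ whenever $(\xi,\eta)\in\Gamma$ and $\eta\in U$. Write $y\to_tz$ if every $t$-saturated set containing $y$ contains $z$. This relation is transitive, and it persists when $t$ increases. Define $\to_t'$ in the same way from $\Gamma'$. We use two facts and their analogues for $\Gamma'$.
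\begin{enumerate}[(R1)]
\item If $(x,y,y')$ is regular and $|x-z|\le t$, then $y\to_tz$.
\item If $(x,y)\in\Gamma$ and $|x-z|<t\le|x-y|$, then $z\to_ty$ fails.
\end{enumerate}
For (R1), use regularity with $O=B(z,t)$. For (R2), let $U$ be the union of the balls $B(\xi_n,t)$ over all finite chains $(\xi_i,\eta_i)_{i=0}^n$ in $\Gamma$, $n\ge0$, with $(\xi_0,\eta_0)=(x,y)$ and $|\xi_i-\eta_{i+1}|<t$ for $i<n$. This set is $t$-saturated and contains $z$. By $(+\infty,c)$-monotonicity it does not contain $y$.

Call a regular triple with $y\ne y'$ \emph{locked} if $y'\to_ty$ and $y\to_t'y'$, where $t=\max\{|x-y|,|x-y'|\}$. By (R2), locked triples are ties. No two of them satisfy \eqref{tie}:
\begin{itemize}
\item If $\tilde t\le t$, then $\tilde y'\to_t\tilde y\to_ty$ by (R1), and $|x-\tilde y'|<t$. This contradicts (R2) at $(x,y)$.
\item If $t\le\tilde t$, then $y\to_{\tilde t}'y'\to_{\tilde t}'\tilde y'$ and $|\tilde x-y|<\tilde t$. This contradicts (R2) at $(\tilde x,\tilde y')\in\Gamma'$.
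\end{itemize}
By Lemma~\ref{lem:tie}, almost surely none of the triples $(x_n,y_n,y_{n+1})$ is locked.

We finish by finding a locked triple in every recurrent realization whose triples are all regular. Put $t_n=\max\{|x_n-y_n|,|x_n-y_{n+1}|\}$. By (R1),
\begin{equation}\label{steps}
y_n\to_ty_{n+1}\quad\text{and}\quad y_{n+1}\to_t'y_n\qquad\text{whenever }t\ge t_n .
\end{equation}
Suppose first that $t=\sup_nt_n$ is attained at $j$. A $t$-saturated set containing $y_{j+1}$ is open, so by recurrence it contains some $y_n$ with $n\le j$. By \eqref{steps} it contains $y_j$. Thus $y_{j+1}\to_ty_j$. Symmetrically $y_j\to_t'y_{j+1}$, and the $j$th triple is locked.

If the supremum is not attained, recurrence gives $i\ge2$ with $t_i>\max\{t_0,t_1\}$. It also gives $N>i$ such that $t_N$, $|x_N-y_1|$ and $|x_1-y_{N+1}|$ are all less than $t_i$. Let $t=t_j$ be the largest of $t_1,\dots,t_N$. Then $2\le j\le N-1$, and \eqref{steps} and (R1) give two cycles:
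\[
y_1\to_ty_2\to_t\cdots\to_ty_N\to_ty_1,\qquad
y_{N+1}\to_t'y_N\to_t'\cdots\to_t'y_2\to_t'y_{N+1}.
\]
Both contain $y_j$ and $y_{j+1}$, so the $j$th triple is locked. This contradiction completes the proof of Proposition~\ref{prop:unique}.\hfill\qed

\section{Convergence of the projections}\label{sec:convergence}

\subsection{A fixed divergence}

\begin{pf}{Theorem~\ref{thm:main}(i)}
By compactness and Theorem~\ref{thm:cluster}, it suffices to show that there is at most one $(\alpha,c)$-monotone coupling. In case (b) this is Proposition~\ref{prop:unique}.

In case (a) we may assume that all $2n$ points are distinct. Suppose that there are two monotone couplings. By Birkhoff's theorem there are permutations $\sigma\ne\sigma'$, each of which matches only pairs in the support of one of these couplings. Let $Z$ be a nontrivial cycle of $\sigma^{-1}\sigma'$. Monotonicity of both matchings gives
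\[
M_\alpha\bigl((c(x_i,y_{\sigma(i)}))_{i\in Z}\bigr)=M_\alpha\bigl((c(x_i,y_{\sigma'(i)}))_{i\in Z}\bigr).
\]
For $\alpha=\pm\infty$ this forces two different pairs to be at the same distance, which happens only on a null set. For finite $\alpha$, fix $i\in Z$ and all points except $x_i$. The equation places $x_i$ in a level set of
\[
h_\alpha\bigl(c(\cdot,y_{\sigma(i)})\bigr)-h_\alpha\bigl(c(\cdot,y_{\sigma'(i)})\bigr).
\]
This function is nonconstant and real analytic on the connected set $\R^d\setminus\{y_{\sigma(i)},y_{\sigma'(i)}\}$, so its level sets are null. We conclude by Fubini's theorem and a finite union over $\sigma,\sigma',Z$.
\end{pf}

\begin{pf}{Theorem~\ref{thm:main}(iii)}
Let $\mu_1$ be uniform on the unit ball, and let $\mu_2$ be its translate by a unit vector. For $\alpha\ne1/2$ let $\pi^\alpha$ be the $(\alpha,c)$-monotone coupling. For $1/2<\alpha<\infty$ it is the translation, by Jensen's inequality. For $\alpha<1/2$ it leaves $\mu_1\wedge\mu_2\ne0$ on the diagonal. These two families of couplings are at positive $W_2$-distance from each other.

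Put $\alpha_k=\frac12+\frac{(-1)^k}{k+3}$, $g^{(0)}(s)=s$ and $T_1=1$. Given $g^{(k-1)}$ and $T_k$, define
\[
g^{(k)}(s)=g^{(k-1)}(s)\quad(s\le T_k),\qquad g^{(k)}(s)=g^{(k-1)}(T_k)\,(s/T_k)^{\alpha_k}\quad(s\ge T_k).
\]
We claim that the following holds for all small $\ep$. If the profile of a generator agrees with $g^{(k)}$ on $(-\infty,(\|c\|_\infty+1)/\ep]$, then its projections at noise $\ep$ are within $1/k$ of $\pi^{\alpha_k}$ in $W_2$.

Otherwise, take a convergent sequence of counterexamples with $\ep_j\to0$. For $\dl\le1$, inequality \eqref{limitexchange} involves only arguments at which their profiles equal $g^{(k)}$. The proof of Theorem~\ref{thm:cluster} then shows that the limit is $(\alpha_k,c)$-monotone. So it equals $\pi^{\alpha_k}$, a contradiction.

Choose such an $\ep_k$, so small that $T_{k+1}=(\|c\|_\infty+1)/\ep_k>2T_k$. The function $g=\lim_kg^{(k)}$ is a profile, and $sg'(s)/g(s)=\alpha_k$ on $(T_k,T_{k+1})$. Hence $g$ is regularly varying of order $1/2$, and the generator $f(r)=\int_1^rg(\log u)\,du$ has index $1/2$. Its projections satisfy $W_2(\pi_{\ep_k},\pi^{\alpha_k})\le1/k$, so they do not converge.
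\end{pf}

\begin{pf}{Corollary~\ref{cor:brenier}}
By Lemma~\ref{lem:RV}, the stated form of $f$ is equivalent to index $1$. Sufficiency follows from Theorem~\ref{thm:main}(i).

Conversely, suppose that the projections always converge to the Brenier coupling. By Theorem~\ref{thm:main}(ii), $f$ has an index $\alpha$. By Theorem~\ref{thm:cluster}, the Brenier coupling is then always $(\alpha,c)$-monotone as well as $(1,c)$-monotone. Suppose that $\alpha\ne1$, and choose $s$ strictly between $M_\alpha(1,2)$ and $M_1(1,2)$. Take absolutely continuous test marginals for $c_{11}=1$, $c_{22}=2$ and $c_{12}=c_{21}=s$. For small $r$, one of the two monotonicity conditions forbids charging both $Q_{11}$ and $Q_{22}$. The other forbids charging both $Q_{12}$ and $Q_{21}$. This contradicts \eqref{blocks}.
\end{pf}

\subsection{The joint Tsallis-to-KL and zero-noise limit}

\begin{pf}{Theorem~\ref{thm:tsallis}}
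(i) Put $\lambda_j=(q_j-1)/\ep_j$. The profile $g_j$ of $\phi_{q_j}$ satisfies
\[
g_j(s/\ep_j)=1+\frac{q_j}{\ep_j}\,h_{\lambda_j}(e^s)\qquad(s\in\R),
\]
including when $q_j=1$. Along a convergent subsequence, \eqref{limitexchange} therefore implies
\[
e^{-\dl}M_{\lambda_j}\bigl((e^{a_i})_i\bigr)\le e^{\dl}M_{\lambda_j}\bigl((e^{b_i})_i\bigr).
\]
The map $(\lambda,a)\mapsto M_\lambda(a)$ is continuous on $[-\infty,+\infty]\times(0,\infty)^n$. Let $j\to\infty$ and then $\dl\downarrow0$.

(ii) Existence follows from (i) and compactness, and uniqueness from Proposition~\ref{prop:unique}. Let $\lambda_j\to\lambda$. Every support point of a narrow limit is a limit of support points. By joint continuity of the power mean, every cluster point of $\bar\pi_{\lambda_j}$ is thus $(\lambda,e^c)$-monotone. Hence $\bar\pi_{\lambda_j}\to\bar\pi_\lambda$.

Now take any $\ep_j\to0$ and $q_j>0$. Every subsequence has a further subsequence along which $\lambda_j=(q_j-1)/\ep_j$ converges to some $\lambda\in[-\infty,+\infty]$. Along it, $\pi_{q_j,\ep_j}$ and $\bar\pi_{\lambda_j}$ both converge to $\bar\pi_\lambda$. Since $W_2$ metrizes narrow convergence on a compact set, the uniform limit follows.

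(iii) Sufficiency follows from (ii). If $q_j-1\ne o(\ep_j)$, then $\lambda_j\to\lambda\ne0$ along a subsequence. Choose $s$ strictly between $3/2$ and $\log M_\lambda(e,e^2)$, and use the test marginals from the proof of Corollary~\ref{cor:brenier}. As there, no coupling is both $(\lambda,e^c)$-monotone and $(1,c)$-monotone. So the subsequential limit $\bar\pi_\lambda$ is not the Brenier coupling.
\end{pf}

\end{document}
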